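# MINIMAX AND INDIVIDUAL RATES FOR DENSITY ESTIMATION ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the $\mathbb L^1$ estimation of a density on $\mathbb R$ of Besov smoothness $\alpha>(1/p-1)_+$, over classes of large enough radii, and ask what risk a single density can impose as the sample size varies. Under Sart's weak tail dominance condition, we characterize all the sequences that are lower bounds in this sense. At the critical tail index, on strong Besov classes with $p\ne1,\infty$, the minimax factor $\log n$ can be imposed only at doubly exponentially sparse scales. The factor that can be imposed at all large sample sizes is $(\log n)^{1-1/(p(2\alpha+1))}$. We also compute the minimax rate under any positive, monotone, integrable tail envelope (assumed $O(|x|^{-1/p})$ if $p<1$), and the individual rate when $1\le p<\infty$. Lastly, we settle a case left open by Sart: on a Besov ball with $1/2<p<1$ and $\alpha=(1-p)/(2p-1)$, the minimax rate is $n^{-(1-p)}(\log n)^{2-1/p}$.

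## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent random variables with a common density $f$ on $\mathbb R$. An estimator $\tilde f_n$ is built from the first $n$ of them and is judged by its risk
$$\mathcal R(\tilde f_n,f)=\mathbb E\|\tilde f_n-f\|_1 .$$

This risk depends on both the smoothness and the tails of $f$. Goldenshluger and Lepski [GL14] introduced a tail dominance condition and found the optimal rates up to logarithmic factors, for bounded densities and $p\ge1$. Sart [Sar23] obtained exact rates, for strong and weak Besov classes with $p>0$, under a weak condition that allows tails of order $|x|^{-1/\theta}$. His rate is a power of $n$, except at the critical index $\theta_0=\alpha/(2\alpha+1-1/p)$, where it is
$$n^{-\alpha/(2\alpha+1)}\log n\quad\text{if }p\ne1,\qquad n^{-\alpha/(2\alpha+1)}(\log n)^{2\alpha/(2\alpha+1)}\quad\text{if }p=1\text{ (strong class)}.$$
Under the strong tail condition the critical logarithm was not determined for $p\ne1$. In particular it was left open for Besov balls with $p<1$, see the end of Section 3.2 of [Sar23]. For heavy tails under shape constraints, see [BHM22].

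A minimax lower bound may use a new density for each $n$, whereas the density generating the data does not change. We call a non-negative sequence $(r_n)$ *unavoidable* on a class $\mathcal F$ if, for every sequence of estimators, there are $f\in\mathcal F$ and $c>0$ such that
$$\mathcal R(\tilde f_n,f)\ge c\,r_n\quad\text{for all large }n .$$

Individual lower bounds of this kind go back to the slow convergence theorems of [Dev83, Bir86]. For smooth regression functions, [AGK00] gives bounds that hold for infinitely many $n$. It is known from [BLZ97] that in some models every fixed function can be estimated faster than the minimax rate, and from [Fra09] that classical procedures do not beat the minimax exponent at generic functions of a Besov space. These results do not determine the individual rates on the classes above.

We describe in Section 3.2 all the unavoidable sequences under the weak tail condition. In most cases the minimax rate is itself unavoidable, so Sart's bound cannot be improved even density by density. The exception is the critical index, for a strong Besov class with $p\ne1,\infty$. There, the unavoidable sequences are characterized by an $\ell^s$ condition, where $s=p(2\alpha+1)$. The rate that persists at all sample sizes is
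$$n^{-\alpha/(2\alpha+1)}(\log n)^{1-1/s}.$$
This exponent is continuous in $p$ and equals Sart's at $p=1$. The jump of the minimax rate at $p=1$ is thus due to letting $f$ depend on $n$. Moreover, strong and weak classes with the same minimax rate can have different individual rates.

The mechanism is the following. At the critical index, about $\log n$ shells $|x|\asymp2^l$ contribute equally to the risk, each at a resolution depending on $l$ and $n$. When $p\ne1$, different shells use different resolutions, so for one given $n$ each shell can exhaust the Besov radius. A fixed density has to share each resolution among many sample sizes.

Section 3.3 replaces the power tail by a general envelope and gives one formula for the minimax rate and another for the individual rate. Section 3.4 deals with the strong tail condition. All the upper bounds are achieved by one estimator, defined in Section 2, which uses no knowledge of the class. The proofs are in Sections 4 and 5.

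Throughout, $n\ge2$, and the $m$-th *octave* is $O_m=\{2^m,\dots,2^{m+1}-1\}$, $m\ge1$. The positive constants $c,C$ may depend on the wavelet basis and on the class, but not on $n$ or $f$. We write $a\asymp b$ when $cb\le a\le Cb$.

## 2. ESTIMATION PROCEDURE

**2.1. Wavelet basis.** As in [Sar23], we use a bi-orthogonal system $(\phi,\psi,\bar\phi,\bar\psi)$ of bounded, compactly supported functions with $\phi=1_{[0,1]}$, see [CDF92]. The function $\psi$ is orthogonal to the polynomials of degree less than an integer $\tau\ge1$, and $\int\bar\psi=0$. We fix an integer $A$ such that the four functions vanish outside $(-A+1,A-1)$, and put $\Psi=\sup_x\sum_k|\psi(x-k)|$. With
$$P_u=\int_u^{u+1}f,\qquad b_{j,k}=\int f(x)\,\psi(2^jx-k)\,dx,$$
we have, in $\mathbb L^1$ (Appendix H of [Sar23]),
$$f=\sum_{u\in\mathbb Z}P_u\,\bar\phi(\cdot-u)+\sum_{j\ge0}\sum_{k\in\mathbb Z}b_{j,k}\,2^j\bar\psi(2^j\cdot-k).\tag{1}$$
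The empirical versions of these coefficients are denoted by $\hat P_u$ and $\hat b_{j,k}$.

**2.2. The estimator.** We select coefficients by a penalized $\ell^1$ criterion, an idea taken from Section 2.2 of [Sar23]. We apply it separately on each unit interval, with a penalty of the Birgé–Massart type [BM01].

For $u\in\mathbb Z$, let $n_u$ be the number of observations in $U_u=[u-A,u+1+A]$. For $j\ge0$, let
$$B_{j,u}=\{k: u\le k2^{-j}<u+1\},\qquad H_j(r)=r\log(e2^j/r),\qquad H_j(0)=0 .$$
Let $\hat S_{j,u}$ maximize over $S\subset B_{j,u}$ the quantity
$$\sum_{k\in S}|\hat b_{j,k}|-\operatorname{pen}(S),\qquad \operatorname{pen}(S)=\frac{6\Psi}{n}\sqrt{n_uH_j(|S|)} .$$
Let $\check f$ be obtained from (1) by replacing $P_u$ with $\hat P_u$, and $b_{j,k}$ with $\hat b_{j,k}1_{k\in\hat S_{j,u}}$ for $k\in B_{j,u}$. The sum is finite, since no non-zero coefficient is kept once $36H_j(1)>n$. Our estimator is
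$$\hat f_n=\check f\,\min\Big\{1,\ \hat P_u\Big/\int_u^{u+1}|\check f|\Big\}\quad\text{on }[u,u+1).$$

## 3. THEORETICAL RESULTS

**3.1. Classes of functions.** We always assume $p\in(0,\infty]$ and $(1/p-1)_+<\alpha<\tau$. We set
$$\delta=\alpha+1-\frac1p,\quad \beta=\frac1{2\alpha+1},\quad\gamma_0=\alpha\beta,\quad s=p(2\alpha+1)>1,\quad\theta_0=\frac{\gamma_0}{1-1/s}\in(0,1).$$

The following classes of densities are those of [Sar23], in our normalization. The strong Besov class $\mathcal B(R)$ is defined by $\|b_{j,\cdot}\|_p\le R2^{-j\delta}$ for all $j\ge0$. The weak class $\mathcal{WB}(R)$ uses instead $\|x\|_{p,\infty}=\sup_r r^{1/p}|x|_{(r)}$, where $|x|_{(r)}$ is the $r$-th largest modulus. The two classes coincide when $p=\infty$. The Besov ball $\mathfrak B(R)$ consists of the $f\in\mathcal B(R)$ with $\|(P_u)\|_p\le2^{\delta-1/2}R$.

Let $F_{j,k}$ be the mass of $f$ on $2^{-j}[k-1/2,k+1/2]$. The strong and weak tail classes are defined by requiring, for all $j\ge0$ and $t>0$,
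$$\mathcal T_\theta(M):\ \sum_kF_{j,k}^\theta\le M2^{j(1-\theta)},\qquad \mathcal{WT}_\theta(M):\ |\{k:F_{j,k}\ge t\}|\le M2^{j(1-\theta)}t^{-\theta}.$$

*In all the results of this section, $R\ge R_0$ and $M\ge M_0$, where $R_0,M_0$ depend only on $\alpha,p,\theta$ and the basis.*

**3.2. Individual rates.** Let $\theta\in[0,1)\cap[0,p]$. Put $\gamma=\gamma_0$ if $\theta\le\theta_0$, and $\gamma=\alpha(1-\theta)/(\alpha+1-\theta/p)$ otherwise. To a sequence $(r_n)$ we associate
$$\varepsilon_m=\max_{n\in O_m}n^\gamma r_n .$$

**Theorem 1.** *Let $\mathcal F$ be $\mathcal B(R)\cap\mathcal{WT}_\theta(M)$ or $\mathcal{WB}(R)\cap\mathcal{WT}_\theta(M)$. A sequence $(r_n)$ is unavoidable on $\mathcal F$ if and only if the corresponding quantity below is finite.*

| Case | Quantity |
|---|---|
| (i) $\theta\ne\theta_0$ | $\sup_m\varepsilon_m$ |
| (ii) $\theta=\theta_0$, weak class or $p=\infty$ | $\sup_m\varepsilon_m/m$ |
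| (iii) $\theta=\theta_0$, strong class, $p=1$ | $\sup_m\varepsilon_m/m^{1-1/s}$ |
| (iv) $\theta=\theta_0$, strong class, $p\ne1,\infty$ | $\sup_N N^{-s}\sum_{m\le N}\varepsilon_m^s$ |

*For $r_n=\mathcal R(\hat f_n,f)$, this quantity is bounded uniformly over $f\in\mathcal F$. Conversely, when it is finite for $(r_n)$, there are $c>0$ and a prior on $\mathcal F$ with the following property. For every sequence of estimators and almost every $f$, almost surely, $\|\tilde f_n-f\|_1\ge c\,r_n$ for all large $n$.*

The theorem covers the weak class with $p=1$, which is not treated in [Sar23]. Case (iv) has the following consequences.

**Corollary 2.** *Consider case (iv) and let $v_n=n^{-\gamma_0}(\log n)^{1-1/s}$.*

1. *The sequence $(v_n)$ is unavoidable. For all $f\in\mathcal F$, $t>0$ and $N\ge1$, at most $Ct^{-s}N$ of the first $N$ octaves contain an $n$ with $\mathcal R(\hat f_n,f)>tv_n$.*
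2. *Let $\mathcal M\subset\mathbb N$. The sequence equal to $n^{-\gamma_0}\log n$ on $\bigcup_{m\in\mathcal M}O_m$ and to $0$ elsewhere is unavoidable if and only if $\sup_N|\mathcal M\cap[N,2N]|<\infty$.*
3. *For large $N$,*
$$\inf_{(\tilde f_n)}\sup_{f\in\mathcal F}\frac1N\sum_{m\le N}2^{m\gamma_0}\mathcal R(\tilde f_{2^m},f)\asymp N^{1-1/s}.$$

Take for instance $\alpha=1$, $p=2$ and tails $|x|^{-5/2}$. The minimax rate $n^{-1/3}\log n$ can be imposed along $n=2^{2^k}$, but not along $n=2^{k^{100}}$. The individual rate is $n^{-1/3}(\log n)^{5/6}$. The third assertion shows that the improvement is uniform in $f$: it appears as soon as $f$ is chosen before a random sample size.

**3.3. Rates under a general envelope.** Let $g:[1,\infty)\to(0,\infty)$ be non-increasing and integrable, with $x^{1/p}g(x)$ bounded. The last condition is automatic when $p\ge1$. Define
$$\mathcal D_g=\{f\in\mathcal B(R): f(x)\le g(|x|)\text{ for }|x|\ge1\},$$
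$$\Phi_n=\int_1^\infty\min\Big\{g(x),\ x^{-1/s}\Big(\frac{g(x)}n\Big)^{\gamma_0}\Big\}dx,$$
$$\Xi_n=\inf_{X\ge2}\Big\{n^{-\gamma_0}\Big(\int_1^Xg^{\theta_0}\Big)^{1-1/s}+\int_X^\infty g\Big\}.$$

**Theorem 3.**

1. *For large $n$, the minimax risk on $\mathcal D_g$ is of order $\Phi_n$ if $p\ne1$, and of order $\Xi_n$ if $p=1$. It is attained by $\hat f_n$ up to a constant.*
2. *If $p<\infty$, then for all $f\in\mathcal D_g$ and $N\ge1$,*
$$\frac1N\sum_{m\le N}\max_{n\in O_m}\Big(\frac{\mathcal R(\hat f_n,f)}{\Xi_n}\Big)^s\le C .$$
3. *If $1\le p<\infty$, then $(\Xi_n)$ is unavoidable on $\mathcal D_g$, and the bound holds almost surely as in Theorem 1.*

Suppose $1<p<\infty$. The theorem gives two different integral tests for the classical rate $n^{-\gamma_0}$. It is the minimax rate if and only if $\int_1^\infty x^{-1/s}g^{\gamma_0}<\infty$, and the individual rate if and only if $\int_1^\infty g^{\theta_0}<\infty$. For $g(x)=x^{-1/\theta_0}(\log ex)^{-a}$ with $1/\theta_0<a\le1/\gamma_0$, only the second test is passed. At $p=1$, the second test becomes the familiar condition $\int\sqrt g<\infty$ of [DG85].

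The theorem also implies $\Phi_n\le C(\log n)^{1/s}\Xi_n$ for $p\ne1,\infty$. The gap found in Corollary 2 is therefore the largest possible. For $p<1$ and general $g$, we do not claim that $\Xi_n$ is unavoidable.

**3.4. About the strong tail condition.**

**Theorem 4.** *Suppose $\theta_0\le p<\infty$ and $p\ne1$. For large $n$, the minimax risks on $\mathcal B(R)\cap\mathcal T_{\theta_0}(M)$ and on $\mathcal{WB}(R)\cap\mathcal T_{\theta_0}(M)$ are of order*
$$n^{-\gamma_0}(\log n)^{1/s},$$
*and $\hat f_n$ attains this rate. For every $f$ in the first class and every $N$,*
$$\frac1N\sum_{m\le N}\max_{n\in O_m}\big(n^{\gamma_0}\mathcal R(\hat f_n,f)\big)^s\le C.\tag2$$
*If $1/2<p<1$ and $\alpha=(1-p)/(2p-1)$, the minimax rate on $\mathfrak B(R)$ is $n^{-(1-p)}(\log n)^{2-1/p}$, and (2) holds on $\mathfrak B(R)$.*

The factor $\log n$ in inequality (16) of [Sar23] can thus be reduced, but not removed. By (2), a fixed density incurs no logarithm on average over the octaves.

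## 4. PROOF OF THE UPPER BOUNDS

**4.1. A non-asymptotic risk bound.** Let $w_u=\int_{U_u}f$ and
$$\pi_{j,u}=\min_{S\subset B_{j,u}}\Big\{\sum_{k\in B_{j,u}\setminus S}|b_{j,k}|+\sqrt{\frac{w_uH_j(|S|)}n}\Big\},\qquad \pi_u=\sqrt{\frac{w_u}n}+\sum_{j\ge0}\pi_{j,u}.$$

**Proposition 5.** *For every density $f$, $\ \mathcal R(\hat f_n,f)\le C\sum_u\min\{w_u,\pi_u\}$.*

*Proof.* Fix $j$ and $u$ with $w_u>0$, and drop the index $j$ from the coefficients. Sums below run over $B_{j,u}$. Given $n_u$, the observations in $U_u$ are i.i.d., and $\hat b_k$ has mean $\bar b_k=n_ub_k/(nw_u)$. Put
$$\mathcal E(S)=\sum_{k\in S}|\hat b_k-\bar b_k|,\qquad Z=\max_S\{\mathcal E(S)-\operatorname{pen}(S)/2\}\ge0 .$$

There are at most $2^re^{H_j(r)}$ functions $\sum_{k\in S}\pm\psi(2^j\cdot-k)$ with $|S|=r$, and each is bounded by $\Psi$. Moreover $H_j(r)\ge\max\{r,j\log2\}$ for $1\le r\le2^j$. By Hoeffding's inequality, for $x>0$,
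$$n\mathcal E(S)\le\Psi\sqrt{2n_u(4H_j(|S|)+x)}\quad\text{for all }S,$$
except with conditional probability at most $e^{-x}\sum_{r\ge1}2^re^{-3H_j(r)}\le2^{-j}e^{-x}$. On this event $nZ\le\Psi\sqrt{2n_ux}$. Hence $\mathbb EZ\le C2^{-j}\sqrt{w_u/n}$.

For any $S$, the definition of $\hat S=\hat S_{j,u}$ gives
$$\sum_k|\hat b_k1_{k\in\hat S}-\bar b_k|\le\sum_k|\bar b_k|-\sum_{k\in\hat S}|\hat b_k|+2\mathcal E(\hat S)\le\sum_{k\notin S}|\bar b_k|+\tfrac32\operatorname{pen}(S)+3Z .$$
Since $\sum_k|b_k|\le\Psi w_u$, we also have
$$\mathbb E\sum_k|\bar b_k-b_k|\le\min\Big\{2\sum_k|b_k|,\ \Psi\sqrt{w_u/n}\Big\}\le C\pi_{j,u}.$$
For the last inequality, use the first term if the minimizer in $\pi_{j,u}$ is empty and the second otherwise. Now sum over $j$ and add $\mathbb E|\hat P_u-P_u|\le\sqrt{w_u/n}$. The terms of $\check f-f$ attached to $u$ are supported in $U_u$, and we have shown that the sum of their $\mathbb L^1$ norms has expectation at most $C\pi_u$.

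Let $\Omega$ be the union of the $U_u$ for which $\pi_u>w_u$. It is a union of unit intervals, and $\int_v^{v+1}|\hat f_n|\le\hat P_v$ for every $v$. Therefore
$$\mathbb E\int_\Omega|\hat f_n-f|\le2\int_\Omega f\le2\sum_{\pi_u>w_u}w_u .$$
Outside $\Omega$, only the terms with $\pi_u\le w_u$ are present. Every unit interval $[v,v+1)$ outside $\Omega$ satisfies $\pi_v\le w_v$ and
$$\int_v^{v+1}|\hat f_n-\check f|=\Big(\int_v^{v+1}|\check f|-\hat P_v\Big)_+\le\int_v^{v+1}|\check f-f|+|\hat P_v-P_v| .$$
The expected loss outside $\Omega$ is thus at most $C\sum_{\pi_u\le w_u}\pi_u$. ∎

**4.2. Summing over the sample sizes.** For a sequence of heights $(h_l)$, we write, here and in Section 5,
$$\mu_l=2^lh_l^{\theta_0},\qquad a_l(n)=n^{-\gamma_0}\mu_l^{1-1/s}=2^{l(1-1/s)}(h_l/n)^{\gamma_0}.$$
Note the identity
$$2^lh_l=a_l(n)\,\big\{2^{l/p}h_l\,(nh_l)^\alpha\big\}^\beta.\tag3$$

**Proposition 6.** *Suppose $w_{(2^l)}\le h_l\le K2^{-l/p}$ for all $l\ge0$. If $f\in\mathcal{WB}(R)$, then*
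$$\mathcal R(\hat f_n,f)\le C\sum_l\min\{2^lh_l,\ a_l(n)\}.\tag4$$
*If $f\in\mathcal B(R)$ and $p<\infty$, there are numbers $V_m\ge0$ with $\sum_{m\le N}V_m\le CN$ for all $N$ such that, for all $I\ge0$ and $n\in O_m$,*
$$\mathcal R(\hat f_n,f)\le C\Big\{V_m^{1/s}\,n^{-\gamma_0}\Big(\sum_{l\le I}\mu_l\Big)^{1-1/s}+\sum_{l>I}2^lh_l\Big\}.\tag5$$
*When $p=1$, one may take $V_m=1$. The constants depend only on $\alpha,p,R,K$ and the basis.*

*Proof.* The bound of Proposition 5 is non-increasing in $n$, so we may take $n=2^m$. Rank the $u$ with $w_u>0$ by decreasing $w_u$, and let $G_l$ contain those of rank in $[2^l,2^{l+1})$. Empty groups are ignored. Let $R_{l,j}2^{-j\delta}$ be the weak $\ell^p$ norm of the $b_{j,k}$ with $k\in\bigcup_{u\in G_l}B_{j,u}$. Then $R_{l,j}\le R$, and
$$\sum_lR_{l,j}^p\le R^p\quad\text{if }f\in\mathcal B(R),\ p<\infty.\tag6$$

*Step 1: one group and one resolution.* Put
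$$x_{l,j}=R_{l,j}2^{l(1-1/p)}2^{-j\alpha},\qquad y_{l,j}=2^l\sqrt{h_l2^j/n},$$
and fix $\sigma\in((1/p-1)_+,\alpha)$. The group has at most $D=2^{l+j}$ coefficients. The $r$-th largest is at most $R_{l,j}2^{-j\delta}D^{1+\sigma-1/p}r^{-1-\sigma}$.

For $v>0$, keep the $\lfloor vD\rfloor$ largest coefficients, or all of them if there are fewer. The others sum to at most $Cx_{l,j}v^{-\sigma}$. Let $r_u$ be the number kept in $B_{j,u}$. For $t\in(0,1)$, we have $H_j(r)\le C_t2^j(r2^{-j})^t$, and concavity gives $\sum_uH_j(r_u)\le C_tDv^t$. By the Cauchy–Schwarz inequality,
$$\sum_{u\in G_l}\pi_{j,u}\le C_t\big(x_{l,j}v^{-\sigma}+y_{l,j}v^{t/2}\big).$$
Optimizing in $v$ yields
$$\sum_{u\in G_l}\pi_{j,u}\le C_\lambda\,x_{l,j}^\lambda\,y_{l,j}^{1-\lambda}\quad\text{for every }0<\lambda<\frac1{2\sigma+1}.\tag7$$
This range contains $\beta$. Fix $0<\eta<\min\{\alpha,1/2\}$ such that it also contains $\beta(1\pm2\eta)$.

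*Step 2: sum over the resolutions.* Write $\langle z\rangle=\min\{z,1/z\}$ and
$$\xi_j=2^{j(\alpha+1/2)}2^{l/p}\sqrt{h_l2^{-m}},\qquad Q_{l,m}=\sup_jR_{l,j}\langle R_{l,j}/\xi_j\rangle^\eta\le R .$$
We have $x_{l,j}/y_{l,j}=R_{l,j}/\xi_j$ and $x_{l,j}^\beta y_{l,j}^{1-\beta}=a_l(n)R_{l,j}^\beta$. So (7), with $\lambda=\beta(1\pm2\eta)$, gives
$$\sum_{u\in G_l}\pi_{j,u}\le Ca_l(n)\big(R_{l,j}\langle R_{l,j}/\xi_j\rangle^{2\eta}\big)^\beta .$$

If $\zeta=z\langle z\rangle^\eta$, then $z\langle z\rangle^{2\eta}\le\zeta\langle\zeta\rangle^{\eta/2}$, as one checks separately for $z\le1$ and $z\ge1$. The right-hand side increases with $\zeta$. Taking $z=R_{l,j}/\xi_j$, for which $\zeta\le Q_{l,m}/\xi_j$, we get
$$R_{l,j}\langle R_{l,j}/\xi_j\rangle^{2\eta}\le Q_{l,m}\langle Q_{l,m}/\xi_j\rangle^{\eta/2}.$$
As $\xi_j$ is geometric in $j$,
$$\sum_j\sum_{u\in G_l}\pi_{j,u}\le Ca_l(n)Q_{l,m}^\beta .$$

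By (3), we also have $2^l\min\{h_l,\sqrt{h_l/n}\}\le a_l(n)\big(2^{l/p}h_l\langle nh_l\rangle^\eta\big)^\beta$. When $nh_l<1$, the left-hand side is $2^lh_l$. Proposition 5 therefore implies
$$\mathcal R(\hat f_n,f)\le C\sum_l\min\{2^lh_l,\ a_l(n)\bar Q_{l,m}^\beta\},\tag8$$
where
$$\bar Q_{l,m}=2^{l/p}h_l\langle2^mh_l\rangle^\eta+Q_{l,m}1_{2^mh_l\ge1}.$$
Since $\bar Q_{l,m}\le K+R$, this proves (4).

*Step 3: sum over the octaves.* Since $\beta s=p$, Hölder's inequality turns (8) into (5) with $V_m=\sum_l\bar Q_{l,m}^p$. It remains to bound $\sum_{m\le N}V_m$.

Consider the $l$ with $2^mh_l\in[2^i,2^{i+1})$. The numbers $2^lh_l^p$ are at most $K^p$ and are within a constant factor of a geometric progression, so their sum is bounded. Summing over $i\in\mathbb Z$ gives $\sum_l2^lh_l^p\langle2^mh_l\rangle^{\eta p}\le C$ for each $m$.

The second part of $\bar Q_{l,m}$ contributes at most a constant times
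$$\sum_j\sum_lR_{l,j}^p\sum_{m\le N,\ 2^mh_l\ge1}\langle R_{l,j}/\xi_j\rangle^{\eta p}.$$
The inner sum is bounded because $\xi_j$ is geometric in $m$. By (6), the resolutions $j\le2N$ then contribute at most $CN$. For $j>2N$, we have $\xi_j\ge2^{j(\alpha+1/2)-m}\ge2^{j\alpha}$. These resolutions contribute at most $NR^p\sum_j(R2^{-j\alpha})^{\eta p}\le CN$.

*Step 4: the case $p=1$.* Here $\theta_0=1/2$ and $1/s=\beta$. Let $Y=n^{-1/2}\sum_{l\le I}\mu_l$. By (6), (7) and Hölder's inequality,
$$\sum_{l\le I}\sum_{u\in G_l}\pi_{j,u}\le C(R2^{-j\alpha})^\lambda(2^{j/2}Y)^{1-\lambda},\qquad\lambda=\beta(1\pm2\eta).$$
The smaller of these two bounds sums over $j$ to at most $CY^{1-\beta}$. Since $\sum_uw_u=2A+1$, Hölder's inequality also gives $\sum_{l\le I}\sum_{u\in G_l}\min\{w_u,\sqrt{w_u/n}\}\le CY^{1-\beta}$. This is (5) with $V_m=1$. ∎

**4.3. Upper bounds in Theorems 1, 3 and 4.**

*Theorem 1.* Each $w_u$ is at most a sum of $2A+2$ consecutive $F_{0,k}$. We may therefore take $h_l=C2^{-l/\theta}$. If $\theta=0$, this holds with any small positive value in place of $\theta$. Then $\mu_l\asymp2^{l(1-\theta_0/\theta)}$.

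If $\theta<\theta_0$, (4) gives $Cn^{-\gamma_0}$. If $\theta\ge\theta_0$, put
$$I_m=\Big\lfloor\frac{\theta\gamma m}{1-\theta}\Big\rfloor .$$
For $n\in O_m$, (3) shows that
$$a_{I_m}(n)\asymp2^{I_m}h_{I_m}\asymp n^{-\gamma},\qquad\sum_{l>I_m}2^lh_l\le Cn^{-\gamma}.\tag9$$
So (4) gives $Cn^{-\gamma}$ if $\theta>\theta_0$, and $Cmn^{-\gamma}$ if $\theta=\theta_0$. This covers cases (i) and (ii).

For the strong class with $\theta=\theta_0$ and $p<\infty$, (5) gives
$$\varepsilon_m^s\le C(1+V_m)m^{s-1},\tag{10}$$
which covers cases (iii) and (iv). Applying the definition of an unavoidable sequence to $(\hat f_n)$ proves the "only if" part.

*Theorem 3.* Let $l_0$ be the smallest integer with $2^{l_0}\ge16A$. For $l\ge l_0$, fewer than $2^l$ intervals $U_u$ meet $(-2^{l-2},2^{l-2})$. We may take $h_l=(2A+1)g(2^{l-2})$ for $l\ge l_0$, and $h_l=1$ otherwise.

The integrand $\varphi_n$ of $\Phi_n$ is non-increasing, and $\varphi_n(x)\asymp n^{-\gamma_0}$ for each fixed $x$. Hence, for every fixed $l_1\ge0$,
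$$\Phi_n\asymp\sum_{l\ge l_1}2^l\varphi_n(2^l).\tag{11}$$
Thus (4) gives $\mathcal R(\hat f_n,f)\le C\Phi_n$.

Given $X\ge2$, let $I$ be the largest integer with $2^{I-3}\le X$. Since $g$ is monotone,
$$\sum_{l\le I}\mu_l\le C\int_1^Xg^{\theta_0},\qquad\sum_{l>I}2^lh_l\le C\int_X^\infty g .$$
So (5) gives $\mathcal R(\hat f_n,f)\le C(1+V_m)^{1/s}\Xi_n$. This proves assertion 2, and the upper bound of assertion 1 for $p=1$.

*Theorem 4.* Take $h_l=w_{(2^l)}$. Then $\sum_l\mu_l\le2\sum_uw_u^{\theta_0}\le C$, and in particular $h_l\le C2^{-l/\theta_0}$. The second part of (9) still holds, and Hölder's inequality gives $\sum_{l\le I_m}\mu_l^{1-1/s}\le Cm^{1/s}$. Now (4) gives the rate and (5) gives (2).

When $\alpha=(1-p)/(2p-1)$, we have $\theta_0=p$, $\gamma_0=1-p$ and $1/s=2-1/p$. The same proof applies to $\mathfrak B(R)$, on which $\sum_uw_u^p\le C$. ∎

## 5. PROOF OF THE LOWER BOUNDS

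**5.1. One prior for all sample sizes.** A *design* consists of heights $h_l\ge0$ and amplitudes $d_{l,j}\ge0$, for $l\ge l_0$ and $j\ge-1$, such that, for some $K\ge1$,
$$\sum_l2^lh_l\le K,\qquad\sum_jd_{l,j}\le Kh_l,\qquad 2^{l/p}d_{l,j}\le K2^{-j\alpha}\quad(j\ge0).$$
It is *strong* if moreover $\|(2^{l/p}d_{l,j})_l\|_p\le K2^{-j\alpha}$ for all $j\ge0$. We set
$$\Delta_{l,j}(n)=2^l\min\Big\{d_{l,j},\sqrt{h_l2^j/n}\Big\},\qquad\Gamma_n=\sum_l\max_j\Delta_{l,j}(n).$$

The next result combines Assouad's hypercubes [Ass83] with a change of measure of the kind used in strong converses, see [VJ18].

**Proposition 7.** *To each design corresponds a prior on $\mathcal{WB}(R_0)$, and on $\mathcal B(R_0)$ if the design is strong, whose densities satisfy*
$$f\le C1_{(-1,1)}+\sum_lh_l1_{[2^l,2^{l+1})}.\tag{12}$$
*For every $n$, the Bayes risk is at least $c\Gamma_n$, where $c$ depends only on $K$ and the basis. If $\liminf n^{\gamma_0}\Gamma_n>0$, then for every sequence of estimators and almost every $f$,*
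$$\liminf_n\|\tilde f_n-f\|_1/\Gamma_n\ge c\quad\text{almost surely}.$$
*In that case $(\Gamma_n)$ is unavoidable, by Fatou's lemma.*

*Proof. Construction.* Let $f_*$ be a $C^\infty$ density supported in $(-1,1)$. Let $\chi$ be a $C^\infty$ function supported in $(1,2)$, with $0\le\chi\le1$ and $\chi=1$ on $[5/4,7/4]$.

For $j\ge0$, let $\mathcal K_{l,j}$ be the set of multiples $k$ of $2A$ such that $2^{-j}[k-A,k+A]\subset2^l[5/4,7/4]$, and put
$$e_{j,k}=\bar\psi(2^j\cdot-k),\qquad e^*_{j,k}=\psi(2^j\cdot-k).$$
For $j=-1$, put $\mathcal K_{l,-1}=\mathcal K_{l,0}$ and
$$e_{-1,k}=\bar\phi(\cdot-k)-\bar\phi(\cdot-k-1),\qquad e^*_{-1,k}=\phi(\cdot-k).$$
In all cases $|\mathcal K_{l,j}|\asymp2^{l+j}$, $\int e_{j,k}=0$ and $\int e_{j,k}e^*_{j,k}\asymp2^{-j}$. For fixed $j$, functions with different indices $k$ have disjoint supports.

With independent variables $\omega_{j,k}$, uniform on $[-1,1]$, let
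$$f=qf_*+c_0\sum_lh_l\chi(2^{-l}\cdot)+c_1\sum_{l,j}d_{l,j}\sum_{k\in\mathcal K_{l,j}}\omega_{j,k}e_{j,k}.$$
Here $c_0=1/(2K)$, and $q\in[1/2,1]$ makes the integral equal to one. We take $c_1\le1/K$ so small that the last term is bounded by $c_0h_l/2$ on $[2^l,2^{l+1}]$. Then $f$ is a density satisfying (12).

The $\tau$-th derivative of the first two terms is bounded by $C(1+|x|)^{-1-\tau}$, and $p(1+\tau)>1$. By the vanishing moments of $\psi$, their coefficients at resolution $j$ have $\ell^p$ norm at most $C2^{-j(\tau+1-1/p)}\le C2^{-j\delta}$.

By bi-orthogonality, the coefficients of the last term at resolution $j\ge0$ are $c_12^{-j}d_{l,j}\omega_{j,k}$, for $k\in\mathcal K_{l,j}$. As $k\asymp2^{l+j}$, they are bounded by $C2^{-j\delta}k^{-1/p}$. For a strong design, their $\ell^p$ norm is at most $2^{-j\delta}$. This proves the membership claims.

*One shell.* Fix $n,l,j$ with $d_{l,j}>0$, and let $D=|\mathcal K_{l,j}|$. Write each $\omega$ as $\sum_{r\ge1}2^{-r}\epsilon_r$ with independent uniform signs. Let $r\ge1$ be the smallest integer such that $d=2^{-r}d_{l,j}\le\sqrt{h_l2^j/n}$. Then $2^ld\ge\Delta_{l,j}(n)/2$.

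Condition on all the signs except the $r$-th signs $\epsilon_k$ of the $\omega_{j,k}$, $k\in\mathcal K_{l,j}$. Then
$$f=f_0+c_1d\sum_k\epsilon_ke_{j,k},$$
where $f_0$ is a fixed density, at least $c_0h_l/2$ on the supports of these $e_{j,k}$. Decreasing $c_1$ if necessary,
$$\int\frac{(f-f_0)^2}{f_0}\le\frac{Cc_1^2d^2D2^{-j}}{c_0h_l}\le\frac D{16n}.$$

Guess $\epsilon_k$ by the sign of $\int(\tilde f_n-f_0)e^*_{j,k}$, and let $E$ be the event that fewer than $D/4$ guesses are wrong. If the sample were drawn from $f_0$, the number of errors would be binomial with parameters $(D,1/2)$, and $E$ would have probability at most $e^{-D/8}$. The likelihood ratio of the true joint law with respect to this one has second moment at most $e^{D/16}$. By the Cauchy–Schwarz inequality, $\mathbb P(E)\le e^{-D/32}$.

Each wrong guess forces $|\int(\tilde f_n-f)e^*_{j,k}|\ge cd2^{-j}$. The supports being disjoint, we obtain, under the joint law of $f$ and the sample,
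$$\mathbb P\Big(\int_{2^l}^{2^{l+1}}|\tilde f_n-f|<c\Delta_{l,j}(n)\Big)\le\exp(-c2^{l+j}).\tag{13}$$

*All shells.* For each $l$, choose $j$ maximizing $\Delta_{l,j}(n)$. Summing the expectations given by (13) proves the bound on the Bayes risk.

For the almost sure bound, discard the $l$ with $2^{l+j}\le n^{\beta/2}$. There are $O(\log n)$ of them, and each has $\Delta_{l,j}(n)\le\sqrt{K2^{l+j}/n}$. Their total is $O(n^{-1/2+\beta/4}\log n)=o(n^{-\gamma_0})$. For the other $l$, the probabilities in (13) add up to at most $\sum_l\exp(-c\max\{2^l,n^{\beta/2}\})$, which is summable in $n$. The Borel–Cantelli lemma and Fubini's theorem conclude the proof. ∎

The tail conditions follow from (12). If $h_l\le2^{-l/\theta}$, then $F_{j,k}\le C2^{-j}(1+|k|2^{-j})^{-1/\theta}$, so $f\in\mathcal{WT}_\theta(M_0)$. By subadditivity, we also have
$$\sum_kF_{j,k}^\theta\le C2^{j(1-\theta)}\Big(1+\sum_l2^lh_l^\theta\Big).\tag{14}$$

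**5.2. Tuning a shell to an octave.** Given the heights, a pair $(l,m)$ and a *radius* $\rho\in(0,1]$, define the resolution and amplitude
$$j=\Big\lfloor\beta\log_2\big(\rho^22^mh_l^{-1}2^{-2l/p}\big)\Big\rfloor,\qquad d=\sqrt{h_l2^{j-m}}.\tag{15}$$
They satisfy
$$2^{l/p}d\le\rho2^{-j\alpha},\qquad 2^{-1/2}\rho^\beta a_l(2^m)\le2^ld\le\rho^\beta a_l(2^m).\tag{16}$$
We call the pair *admissible* if $j\ge0$ and $a_l(2^m)\le2^lh_l$.

**Lemma 1.** *Suppose $\sum_l2^lh_l\le C$. Consider a family of admissible pairs with radii $\rho_{l,m}$, and let $d_{l,j}$ be the largest amplitude assigned to $(l,j)$, or $0$ if there is none. This is a design, and*
$$\Gamma_n\ge c\sum_{l:\,(l,m)\text{ in the family}}\rho_{l,m}^\beta\,a_l(2^m)\quad\text{for }n\in O_m .$$
*It is strong if $p=\infty$, or if the sum of $\rho_{l,m}^p$ over the pairs of resolution $j$ is bounded uniformly in $j$.*

*Proof.* For fixed $l$, the numbers $a_l(2^m)$ decrease geometrically in $m$, and those of the family are at most $2^lh_l$. By (16), $\sum_jd_{l,j}\le Ch_l$. The other claims follow from (16) and from $\Delta_{l,j}(n)\ge2^ld/\sqrt2$ for $n\in O_m$. ∎

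**5.3. Lower bounds in Theorem 1.** Below, $m$ ranges over the integers larger than a suitable constant.

*Case $\theta<\theta_0$.* Take $h_{l_0}=1$, all other heights zero, and the pairs $(l_0,m)$ with radius $1$. Then $j=\beta m+O(1)$, so the design is strong, and $\Gamma_n\ge cn^{-\gamma_0}$. The densities are uniformly bounded and have a common compact support. They therefore lie in $\mathcal{WT}_\theta(M_0)$.

In the remaining cases we take $h_l=2^{-l/\theta}$.

*Case $\theta_0<\theta<p$.* Take the pairs $(I_m,m)$ with radius $1$. By (3), $a_l(2^m)\le2^lh_l$ for $l=I_m$. By (9) and (16), $d\asymp h_l$, so $2^j\asymp2^mh_l$ and
$$j=\frac{1-\theta/p}{\alpha+1-\theta/p}\,m+O(1).$$
The slope is positive. The pairs are thus admissible, the design is strong, and $\Gamma_n\ge cn^{-\gamma}$.

*Case $\theta_0<\theta=p$.* Take $d_{l,-1}=h_l$ and all other amplitudes zero. The design is strong, and
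$$\Gamma_n\ge c\sum_{nh_l\le1}2^lh_l\ge cn^{-(1-\theta)}=cn^{-\gamma}.$$

*Case $\theta=\theta_0$.* Now $\mu_l=1$. Take the pairs $(l,m)$ with $l_0\le l\le\kappa m$, and radii $\rho_m\in[m^{-1/\beta},1]$ that do not depend on $l$. Formula (15) becomes
$$j=\Big\lfloor\beta m+2\beta\log_2\rho_m+\frac{1-1/p}\alpha\,l\Big\rfloor.\tag{17}$$
For a small constant $\kappa>0$ and large $m$, all these pairs are admissible and $\beta m/2\le j\le2\beta m$. Lemma 1 gives
$$\Gamma_n\ge c\,m\rho_m^\beta\,n^{-\gamma_0}\quad\text{for }n\in O_m.\tag{18}$$

In case (ii), take $\rho_m=1$.

In case (iii), take $\rho_m=1/m$. By (17), each resolution comes from a bounded number of values of $m$, each with at most $m$ shells. The design is strong, and $m\rho_m^\beta=m^{1-1/s}$.

In case (iv), divide $(\varepsilon_m)$ by a constant and then replace it by its maximum with $1$. We may thus assume
$$1\le\varepsilon_m\le m,\qquad\sum_{m\le N}\varepsilon_m^s\le2N^s .$$
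Take $\rho_m=(\varepsilon_m/m)^{1/\beta}$. Since $p\ne1$, (17) shows that a given $j$ and a given $m$ are compatible with only a bounded number of $l$. The sum of the $\rho_m^p$ over the pairs of resolution $j$ is therefore at most
$$C\sum_{j/(2\beta)\le m\le2j/\beta}(\varepsilon_m/m)^s\le C .$$
The design is strong, and (18) reads $\Gamma_n\ge c\varepsilon_mn^{-\gamma_0}$.

In every case $\liminf n^{\gamma_0}\Gamma_n>0$, so Proposition 7 completes the proof of Theorem 1. ∎

**5.4. Proof of Corollary 2.** The sequence $\varepsilon_m=m^{1-1/s}$ satisfies condition (iv). The rest of assertion 1 follows from (10) and Markov's inequality.

For assertion 2, the condition $\sum_{m\le N,\,m\in\mathcal M}m^s=O(N^s)$ is equivalent to the boundedness of $|\mathcal M\cap[N,2N]|$.

In assertion 3, the upper bound follows from Theorem 1 and Hölder's inequality. For the lower bound, average the Bayes risks of the single prior built for $\varepsilon_m=m^{1-1/s}$. ∎

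**5.5. Lower bound in Theorem 4.** Fix a large $m$. Take $h_l=(m2^l)^{-1/\theta_0}$ for $l_0\le l\le\kappa m$, and $h_l=0$ otherwise. Then $\mu_l=1/m$ on this range. By (14), the densities lie in $\mathcal T_{\theta_0}(M_0)$. If $\theta_0=p$, they also satisfy $\sum_uP_u^p\le C$, as required for the Besov ball.

The pairs $(l,m)$ with radius $1$ are admissible for small $\kappa$ and large $m$. Their resolutions are
$$j=\Big\lfloor\beta m+\frac\beta{\theta_0}\log_2m+\frac{1-1/p}\alpha\,l\Big\rfloor .$$
Since $p\ne1$, the design is strong, with $K$ independent of $m$. For $n\in O_m$, the Bayes risk is at least
$$c\,m\cdot m^{-(1-1/s)}n^{-\gamma_0}=c\,m^{1/s}n^{-\gamma_0}.\qquad∎$$

**5.6. Minimax lower bound in Theorem 3 when $p\ne1$.** Since $\Phi_n$ varies by a bounded factor over an octave, it suffices to treat $n=2^m$. Take $h_l=cg(2^{l+1})$, with $c\le1$ such that $h_l\le2^{-l/p}$. By (12), the densities lie below the envelope. By (11),
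$$\Phi_n\asymp\sum_{l\ge l_0}\min\{2^lh_l,a_l(n)\}.$$

We give each shell one non-zero amplitude, according to its type.

- If $a_l(n)\le2^lh_l$, use (15) with $\rho=1$. By (3), $nh_l\ge1$, and hence $j\ge0$. We get $\Delta_{l,j}(n)\asymp a_l(n)\asymp2^{-j\alpha}2^{l(1-1/p)}$.
- If $a_l(n)>2^lh_l$ and $nh_l\ge1$, take $j=\lfloor\log_2(nh_l)\rfloor$ and $d_{l,j}=h_l$. By (3), $2^{l/p}d_{l,j}\le2^{-j\alpha}$. We get $\Delta_{l,j}(n)\asymp2^lh_l\asymp2^{l+j}/n$.
- If $nh_l<1$, take $d_{l,-1}=h_l$. We get $\Delta_{l,-1}(n)\asymp2^lh_l$.

Consider the shells of the first type that share a resolution $j$. There are finitely many. Because $p\ne1$, their values $\Delta_{l,j}(n)$ are within a constant factor of a geometric progression in $l$ of ratio different from $1$. Keeping only the largest one loses a constant factor. The same is true for the second type.

After this pruning, each $j\ge0$ is used by at most two shells. The design is then strong, with $K$ independent of $n$, and $\Gamma_n\ge c\Phi_n$. ∎

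**5.7. Individual lower bound in Theorem 3.** Let $1\le p<\infty$, so that $\theta_0\le1/2$. We shall use the identities
$$\alpha p(1-2\theta_0)=\theta_0(p-1),\qquad\alpha p+p-1=(1-\theta_0)(s-1).\tag{19}$$

*The design.* Take $h_l=g(2^{l+1})$, and put $\nu=1-\theta_0/p$ and
$$\Lambda(t)=\sum_{l\ge l_0}\mu_l\min\{h_l,t\}^{p-\theta_0}.$$
This function is finite, continuous and non-decreasing. It is increasing near $0$ and tends to $0$ there, and $\Lambda(t)/t^{p-\theta_0}$ is non-increasing. For $j$ at least some $j_1\ge0$, define $t_j$ by $\Lambda(t_j)=2^{-j\alpha p}$. Then $t_j$ decreases to $0$, and
$$2^{j\alpha}t_j^\nu\ \text{ is non-increasing in }j.\tag{20}$$
Set
$$d_{l,j}=h_l\min\{1,t_j/h_l\}^\nu\quad\text{if }j\ge j_1\text{ and }t_{j+1}<h_l,$$
and $d_{l,j}=0$ otherwise.

We have $\sum_l2^ld_{l,j}^p\le\Lambda(t_j)=2^{-j\alpha p}$. For fixed $l$, at most one $j$ satisfies $t_{j+1}<h_l\le t_j$. We call it the *full* resolution, since $d_{l,j}=h_l$ there. The later amplitudes decrease geometrically by (20). We thus have a strong design.

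*A threshold.* For large $n$, let $J$ be the largest $j$ with $nt_j\ge2^j$. Put
$$t=2^J/n,\qquad\Gamma^*=\sum_l\mu_l\min\{h_l,t\}^{1-\theta_0}.$$
Then $t_{J+1}/2<t\le t_J$, and both $t$ and $\Gamma^*$ tend to $0$ as $n\to\infty$. Since $p\ge1$,
$$(nt)^{-\alpha p}=2^{\alpha p}\Lambda(t_{J+1})\le C\Lambda(t)\le Ct^{p-1}\Gamma^*.\tag{21}$$

*Proof that $\Gamma_n\ge c\Gamma^*$.* If $h_l\le t$, the full resolution $j$ of the shell is at least $J$. Then $\sqrt{h_l2^j/n}\ge\sqrt{h_lt}\ge h_l$, so $\Delta_{l,j}(n)=2^lh_l$.

If $h_l>t$, let $v=t/h_l$ and $j=\lfloor J+(1-2\theta_0)\log_2v\rfloor\le J$. By (19) and (21),
$$\big(2^Jt^{1-2\theta_0}\big)^{\alpha p}\ge ct^{-(1-\theta_0)(p-1)}/\Gamma^*\longrightarrow\infty .$$
As the heights are bounded, $j\ge j_1$ for large $n$, uniformly in $l$. The choice of $j$, together with (19) and (20), gives
$$\sqrt{h_l2^j/n}\ge h_lv^{1-\theta_0}/\sqrt2,\qquad(t_j/h_l)^\nu\ge v^\nu2^{(J-j)\alpha}\ge v^{\nu-\alpha(1-2\theta_0)}=v^{1-\theta_0}.$$
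If $t_{j+1}<h_l$, it follows that $\Delta_{l,j}(n)\ge2^lh_lv^{1-\theta_0}/\sqrt2=\mu_lt^{1-\theta_0}/\sqrt2$. Otherwise the full resolution is larger than $j$, and the same bound holds there. Summing over $l$ gives $\Gamma_n\ge\Gamma^*/\sqrt2$.

*Proof that $\Xi_n\le C\Gamma^*$.* Let $S=\sum_{h_l>t}\mu_l$. We have $S\le t^{-(1-\theta_0)}\Gamma^*$ and $\sum_{h_l\le t}2^lh_l\le\Gamma^*$. By (19) and (21),
$$n^{-\gamma_0}=(n^{-\alpha p})^{1/s}\le Ct^{(1-\theta_0)(1-1/s)}(\Gamma^*)^{1/s}.$$
Hence $n^{-\gamma_0}S^{1-1/s}\le C\Gamma^*$.

Let $L$ be the last index with $h_L>t$, and let $X=2^{L+2}$. Since $g$ is monotone and $S\ge\mu_{l_0}>0$,
$$\int_1^Xg^{\theta_0}\le CS,\qquad\int_X^\infty g\le2\sum_{h_l\le t}2^lh_l .$$
Thus $\Xi_n\le C\Gamma^*\le C\Gamma_n$.

Since $\Xi_n\ge cn^{-\gamma_0}$, Proposition 7 proves assertion 3. Its bound on the Bayes risk gives the lower bound of assertion 1 for $p=1$. ∎
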